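# A Compact Geodesic Space in Which Convex Sets Can Be Chased but Convex Functions Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a metric space receives requests one at a time and pays for the distance moved. In one game each request is a closed convex set, which the player must enter. In another it is a nonnegative 1-Lipschitz convex function, whose value at the new position is added to the cost. Friedman and Linial asked, for each game, which metric spaces admit a competitive strategy. In Euclidean spaces the two games are essentially the same. We construct a compact, infinite-dimensional geodesic space in which the first game has a deterministic strategy with constant ratio, while the second has no competitive strategy, even a randomized one. It follows that chaseability of convex sets can be destroyed by taking the product with an interval. A variant of the construction shows that Helly number two does not imply chaseability.

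## 1. Introduction

Let $(S,\rho)$ be a metric space. A point $z$ is *between* $x$ and $y$ if $\rho(x,z)+\rho(z,y)=\rho(x,y)$. A set is *convex* if it contains every point between two of its points. A function $f$ is *convex* if
$$f(z)\le(1-s)f(x)+sf(y)$$
whenever $z$ is between $x$ and $y$ and $\rho(x,z)=s\rho(x,y)$. The space is *geodesic* if any two points are joined by a path whose length is their distance.

In *set chasing* a player starts at $p_0$ and answers nonempty sets $F_1,F_2,\dots$ with points $p_i\in F_i$, at cost $\sum\rho(p_{i-1},p_i)$. In *function chasing* the requests are functions $f_i\ge0$, the points are unrestricted, and the cost is $\sum\bigl(\rho(p_{i-1},p_i)+f_i(p_i)\bigr)$. An on-line algorithm chooses $p_i$ without seeing later requests. It has *ratio* $c$ if it never pays more than $c$ times the off-line optimum. A family of requests is *chaseable* if some algorithm has finite ratio.

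Our upper bounds are deterministic, hold from every initial point, and have no additive constant. Our lower bounds also hold from every initial point. They apply to randomized algorithms against request sequences fixed in advance, even when an additive constant is allowed.

Friedman and Linial [13] proved that convex sets in the plane are chaseable, and posed two questions about other spaces. Their Question 1.2 asks in which metric spaces the closed convex sets are chaseable; they suggest a Helly-type property as a possible sufficient condition. Their Question 4.8 asks the same for *generalized convex sets*, their name for nonnegative 1-Lipschitz convex functions.

The Euclidean case is now understood. Bubeck, Lee, Li, and Sellke [9] proved that both families are chaseable in $\mathbf R^d$. The ratio is $O(d)$ by Argue, Gupta, Guruganesh, and Tang [2] and Sellke [16], and $\Omega(d)$ by Christianson [11]. The two games are usually treated as one, since a function request in $\mathbf R^d$ can be replaced by two set requests in $\mathbf R^{d+1}$: its epigraph, and then $\mathbf R^d\times\{0\}$ [9].

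In general metric spaces there are reductions from functions to sets when the functions are built from distances. Bartal, Charikar, and Indyk [4] treat requests $\varepsilon\rho(\cdot,F)$ with a fixed $\varepsilon$. They turn ratio $c$ for sets into ratio $O(c^2)$, or $O(c)$ with randomization; see also [1]. Bubeck, Rabani, and Sellke [10] treat well-sharpened functions, such as $\rho(\cdot,p)^\gamma$ with $\gamma\geq1$. Coester, Huang, and Mitzenmacher [12] treat monotone norms of the distances to several sets.

We show that no such reduction exists for convex functions, whatever loss in the ratio is allowed. Thus the two questions of [13] have different answers.

**Theorem 1.1.** *There is a compact geodesic metric space $S$ in which the closed convex sets can be chased deterministically with ratio $305$, but no randomized algorithm for generalized convex sets has finite ratio.*

We know of no earlier metric space, geodesic or not, that separates the two games in this direction.

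**Corollary 1.2.** *Give $S\times[0,1]$ the Euclidean product metric. No randomized algorithm for its closed convex sets has finite ratio, although the closed convex sets of both factors are chaseable.*

The same construction rules out the strongest form of the Helly property as a sufficient condition. A related negative result is Papazov's [15], that bounded doubling dimension does not make balls chaseable.

**Theorem 1.3.** *There is a compact geodesic metric space in which every family of pairwise intersecting closed convex sets has a common point, but no randomized algorithm for closed convex sets has finite ratio.*

Both spaces are infinite-dimensional, and their geodesics are far from unique.

Here is the idea. The space maps onto a tree, and its only closed convex sets are points and preimages of subtrees. A point also carries a second coordinate $u$, which subtree requests do not constrain. Crossing the $j$th part of the tree costs a small multiple of $g_j(u)$, for functions $g_j$ of our choice. Set requests can force a crossing, so they charge multiples of $g_j(u)$. Function requests can instead offer a choice between crossing and paying a fine, so they charge multiples of $\min(g_j(u),\theta)$. It therefore suffices to find a chaseable family whose truncations are not chaseable.

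Section 2 provides such a family. Section 3 builds the space, and Section 4 deduces the results above.

## 2. Weighted and Truncated Requests

### 2.1. *The Family*

For a family $\mathscr G$ of functions, the *weighted problem* is function chasing with requests $\lambda g$, where $\lambda>0$ and $g\in\mathscr G$. A *truncation* of $g$ is a function $\min(g,\theta)$ with $\theta>0$. A bounded function is one of its own truncations. We write $x_+=\max(x,0)$.

Fix an integer $W\ge1$ and put
$$n=16W^5,\qquad N=2^n,\qquad \theta=(2NW)^{-2},\qquad \kappa=\frac{\theta}{nN}.$$
Let $M_W=[0,1]^N$ with the $\ell_1$ norm. Let $\mathscr G_W$ consist of
$$g_q(u)=u_q+\kappa\quad(1\le q\le N),\qquad g_0(u)=\Bigl(\sum_{q=1}^N\sqrt{u_q+\kappa}\Bigr)^{-1}.$$

Because of the square roots, a player can keep $g_0$ small by holding a little of many coordinates, and this is cheap to do. After truncation a small coordinate costs as much as a large one, and this way of hedging is lost.

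### 2.2. *Algorithm and Analysis*

The algorithm keeps two nonnegative vectors $b$ and $v$. Initially $b$ is the starting point and $v=0$. Its position is $u_q=\min(1,b_q+v_q)$. Write $p_q=\sqrt{v_q}$.

1. On a request $\lambda g_q$ with $q\ge1$, divide $b_q$ and $v_q$ by $1+\lambda$.
2. On a request $\lambda g_0$, raise all the $p_q$ at unit rate, each one halting if it reaches 2. Stop when the increase in $\|v\|$ equals the current value of $\lambda g_0(u)$, or when every $p_q$ equals 2.

Balancing movement against service cost is a standard rule [3]. The uniform increase in step 2 resembles the fixed-share update [14], [5], applied here to square roots.

**Proposition 2.1.** *This algorithm has ratio $50$ for the weighted problem of $\mathscr G_W$.*

*Proof.* Let $H$ be the algorithm's total service cost on requests of type 2. Let $E$ be the total decrease of $\|b\|$, and let $R=\sum\lambda\kappa$, summed over requests of type 1.

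The total increase of $\|v\|$ is at most $H$, and hence so is its total decrease. The movement is therefore at most $E+2H$. In step 1, each of $b_q,v_q$ decreases by $\lambda$ times its new value, so the service cost of type 1 is at most $E+H+R$. The total cost is thus at most
$$2E+4H+R. \tag{2.1}$$

Let $u^*$ be the position of an off-line player, who moves first at each request. Write that player's cost as $m^*+H^*+Q^*+R$. Here $m^*$ is movement, $H^*$ is service of type 2, and $Q^*=\sum\lambda u_q^*$ over requests of type 1.

To bound $E$, consider $\|(b-u^*)_+\|$. It starts at zero, and off-line moves raise it by at most $m^*$ in all. In step 1, if the new $b_q$ is at least $u_q^*$, this quantity falls as much as $b_q$ does. Otherwise $b_q$ falls by at most $\lambda u_q^*$. Hence
$$E\le m^*+Q^*. \tag{2.2}$$

To bound $H$, put $v^*=(u^*-b)_+$ and $p_q^*=\sqrt{v_q^*}\le1$, and define
$$\Phi=\sum_q p_q^*\,(2p_q^*-p_q)_+ .$$
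This is nonnegative and starts at zero. Its $q$th term equals $(2v_q^*-p_q\sqrt{v_q^*})_+$, which is 2-Lipschitz in $v_q^*$. So off-line moves raise $\Phi$ by at most $2m^*$ in all.

In step 1, update $b_q$ first. This changes $v_q^*$ only if the new $b_q$ is below $u_q^*$, and then by at most $\lambda u_q^*$. Next update $v_q$. This changes $\Phi$ only if the new $p_q$ is below $2p_q^*$, and then by at most
$$p_q^*p_q(\sqrt{1+\lambda}-1)\le\lambda(p_q^*)^2\le\lambda u_q^*.$$
Steps of type 1 therefore raise $\Phi$ by at most $3Q^*$ in all.

Step 2 never raises $\Phi$. Put $P=\sum p_q$ and $P^*=\sum p_q^*$, and suppose first that $P\ge P^*$ at the end of the step. Since $b_q\le u_q$ and $p_q\le2\sqrt{u_q}$,
$$\sum_q\sqrt{u_q^*+\kappa}\le\sum_q\sqrt{b_q+\kappa}+P^*\le3\sum_q\sqrt{u_q+\kappa}.$$
Thus $\lambda g_0(u)\le3\lambda g_0(u^*)$.

Otherwise $P<P^*\le N$ throughout the step, so $\|v\|$ increases by exactly $\lambda g_0(u)$. The indices with $p_q\ge2p_q^*$ contribute at most $P/2$ to $P^*$. All other indices have $p_q<2$ and are being raised. Hence $\Phi$ falls at rate at least $P^*-P/2\ge P/2$, while $\|v\|$ grows at rate at most $2P$. So $\Phi$ falls by at least $\lambda g_0(u)/4$.

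Together these give
$$H\le3H^*+4(2m^*+3Q^*). \tag{2.3}$$
By (2.1)–(2.3), the algorithm pays at most $34m^*+12H^*+50Q^*+R$. □

### 2.3. *The Effect of Truncation*

For $A\subseteq\{1,\dots,N\}$ let
$$h_A=\frac1n\Bigl(g_0+\frac1\theta\sum_{q=1}^N\min(g_q,\theta)\Bigr)+\frac1\theta\sum_{\substack{1\le q\le N\\ q\notin A}}\min(g_q,\theta).$$
These functions form a finite family $\mathscr H_W$. Each is a combination of truncations of members of $\mathscr G_W$, with nonnegative rational coefficients.

**Proposition 2.2.** *Every randomized algorithm for chasing $\mathscr H_W$ has ratio at least $W/14$.*

*Proof.* We eliminate candidates at random, in the spirit of the lower bound for uniform task systems [7]. Let $A_0=\{1,\dots,N\}$, and let $A_{i+1}$ be a uniformly random half of $A_i$. A *phase* consists of the requests $h_{A_0},\dots,h_{A_n}$. We repeat phases independently.

The off-line player spends each phase at the unit vector indexed by the one element of $A_n$. There $g_0\le1$, and since $N\kappa/\theta=1/n$, every request costs at most $4/n$. Apart from the first move, the off-line cost per phase is at most $2+4(n+1)/n\le7$.

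Fix a deterministic on-line algorithm, and let $c_i$ be its cost on $h_{A_i}$ in some phase. We claim that
$$\mathbf E(c_i+c_{i+1})\ge W/n\qquad(0\le i<n). \tag{2.4}$$
Condition on the history through $h_{A_i}$, and let $u$ be the algorithm's answer. We may assume $h_{A_i}(u)<W/n$. Then $\sum_{q\geq1}\sqrt{g_q(u)}>1/W$. Also, fewer than $W$ indices $q\geq1$ have $g_q(u)\ge\theta$, and all of them lie in $A_i$. The remaining indices contribute at most $N\sqrt\theta=1/(2W)$ to the sum. Hence some $q\in A_i$ has $g_q(u)>1/(4W^4)$.

With probability $1/2$ this $q$ is not in $A_{i+1}$. The algorithm then either keeps $g_q\ge\theta$ and pays at least 1, or moves at least $1/(4W^4)-\theta\ge1/(8W^4)$. The conditional expectation of $c_{i+1}$ is therefore at least $1/(16W^4)=W/n$. This proves (2.4).

Summing (2.4) shows that a phase costs at least $W/2$ in expectation. By averaging, the same holds for randomized algorithms. Taking many phases absorbs the first move and any additive constant. □

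## 3. Building a Space from a Family of Functions

### 3.1. *The Construction*

Let $M$ be a compact convex subset, in the usual linear sense, of a normed space. Call $g\colon M\to\mathbf R$ *smooth with constant $K\ge1$* if $1/K\le g\le K$ and, along every line segment traversed at unit speed, $g$ is $C^2$ with both derivatives at most $K$ in absolute value.

Let $\mathscr G=\{g_1,g_2,\dots\}$ be a sequence of smooth functions. Let $K_j$ be $4^j$ times the constant of $g_j$. Choose any numbers
$$0<\varepsilon_j\le\frac1{16K_j^3},$$
and put $\eta_j=\varepsilon_j/K_j$. Then for all $u,u'\in M$,
$$\eta_j\le\varepsilon_jg_j(u),\qquad \varepsilon_j|g_j(u)-g_j(u')|\le2^{-j}\|u-u'\|. \tag{3.1}$$

Let $T$ be the metric star with two arms, $(j,+)$ and $(j,-)$, of length $\eta_j$ for each $j$. Its metric is $d_T$, and its diameter is less than 1. For $\zeta$ on the arm $(j,\pm)$, let $t_j^\pm(\zeta)\in[0,1]$ be its distance from the center divided by $\eta_j$. Off that arm put $t_j^\pm(\zeta)=0$.

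Let $Y$ be the product of the circles $\mathbf R/2^{-i}\mathbf Z$, $i\ge1$, with the supremum metric $d_Y$.

The space $X$ consists of all $x=(\zeta,u,a,y)$ with $\zeta\in T$, $u\in M$, $y\in Y$, and $a=(a_1,a_2,\dots)$ satisfying
$$t_j^+(\zeta)^2\ \le\ \frac{a_j}{\varepsilon_jg_j(u)}\ \le\ 1-t_j^-(\zeta)^2\qquad\text{for all }j. \tag{3.2}$$
For two points $x,x'$ of $X$ define
$$\sigma=\sum_j\max\bigl(2^{-j}\|u-u'\|,\ |a_j-a_j'|\bigr),\qquad D=\max(d_T,\sigma,d_Y),\qquad \rho=\sqrt{d_T^2+D^2}.$$
Both $D$ and $\rho$ are metrics, and we equip $X$ with $\rho$. Note that $\rho\ge\sigma\ge\|u-u'\|$, and that $\rho\le2d_T+\sigma$ when $y=y'$.

Since $\sum\varepsilon_jK_j<\infty$, the metric $\rho$ induces the product topology. As $X$ is closed in $T\times M\times\prod_j[0,\varepsilon_jK_j]\times Y$, it is compact. The points with a given $\zeta$ form the *slice* over $\zeta$.

### 3.2. *Geodesics and Convex Sets*

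The constraints (3.2) are not convex. However, their boundaries bend the right way wherever they are steep, and this is enough.

**Lemma 3.1.** *Any $x_0,x_1\in X$ are joined by a path $x(s)$, $0\le s\le1$, such that each of $d_T,\sigma,d_Y$ between $x(s)$ and $x(s')$ is at most $|s-s'|$ times its value between $x_0$ and $x_1$. In particular, $X$ and its slices are geodesic.*

*Proof.* Move $\zeta$ and $y$ along shortest paths at constant speed, and move $u$ linearly. Fix $j$ and drop it from the notation. Let $V$ be the $j$th term of $\sigma(x_0,x_1)$. It suffices to find a $V$-Lipschitz function $a(s)$, with the given end values, that lies between
$$\alpha(s)=\varepsilon\gamma(s)\,t^+(s)^2\qquad\text{and}\qquad\beta(s)=\varepsilon\gamma(s)\bigl(1-t^-(s)^2\bigr),$$
where $\gamma(s)=g(u(s))$. We have $1/K\le\gamma\le K$, $|\gamma'|\le KV$, and $|\gamma''|\le KV^2$. Each of $t^\pm(s)$ is the positive part of an affine function, so $\alpha$ and $\beta$ are $C^1$. Also $\alpha\le\beta$, since $t^+t^-=0$.

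We claim that $\alpha''>0$ wherever $|\alpha'|>V$, and $\beta''<0$ wherever $|\beta'|>V$. Write $t$ for $t^+$ or $t^-$ as appropriate. The first derivative in question is at most $\varepsilon K(V+2t|t'|)$ in absolute value. If this exceeds $V$, then $t>0$ and $V<4\varepsilon K|t'|$. Near such a point $t$ is affine, and $\alpha''$ or $-\beta''$ is at least
$$\varepsilon\bigl(2\gamma t'^2-4|\gamma'||t'|-|\gamma''|\bigr)\ge\varepsilon t'^2\Bigl(\frac2K-16\varepsilon K^2-16\varepsilon^2K^3\Bigr)>0 .$$
This proves the claim.

Let $A(s)$ interpolate the end values linearly, so $|A'|\le V$. Take $a(s)$ to be the point of $[\alpha(s),\beta(s)]$ nearest to $A(s)$. Suppose $\alpha(s)>A(s)$. If $\alpha'(s)>V$, the claim gives $\alpha'>V$ on $[s,1]$, and so $\alpha(1)>A(1)$. If $\alpha'(s)<-V$, it gives $\alpha'<-V$ on $[0,s]$, and so $\alpha(0)>A(0)$. Both conclusions contradict (3.2). Hence $|\alpha'|\le V$ wherever $\alpha>A$. In the same way $|\beta'|\le V$ wherever $\beta<A$. It follows that $a$ is $V$-Lipschitz. □

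**Lemma 3.2.** *If $x$ is between $x_0$ and $x_1$, at fraction $s$ of the way, then $\zeta$ is at fraction $s$ of the way from $\zeta_0$ to $\zeta_1$. Consequently, convex sets and convex functions on $T$ pull back to convex sets and convex functions on $X$.*

*Proof.* Consider the plane vectors $(d_T,D)$ of the pairs $(x_0,x)$, $(x,x_1)$, and $(x_0,x_1)$. The third is coordinatewise at most the sum of the first two, and its Euclidean length is the sum of their lengths. So the first two are $s$ and $1-s$ times the third. □

It is classical that supremum metrics have few metrically convex sets; see [6]. The circles in $Y$ produce this effect at every scale.

**Lemma 3.3.** *Every closed convex set $C\subseteq X$ with more than one point is the preimage of a closed subtree of $T$.*

*Proof.* Take distinct $x_0,x_1\in C$, and let $x(s)$ be the path of Lemma 3.1. It lies in $C$. Choose $i$ with $2^{-i}\le D(x_0,x_1)$. The $i$th circle has diameter at most $D(x_0,x_1)/2$. Hence $x(1/2)$ remains a midpoint of $x_0$ and $x_1$ however we change its coordinate on that circle.

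Write the slice over $\zeta(1/2)$ as $Z\times\mathbf R/2^{-i}\mathbf Z$. It carries the maximum of the two factor metrics, and $Z$ is connected. We have shown that $C$ contains the whole circle over some $z\in Z$. Put $\delta=2^{-i-2}$. If $z'$ is within $\delta$ of $z$, then every point $(z',\omega)$ is a midpoint of $(z,\omega-\delta)$ and $(z,\omega+\delta)$. So $C$ contains the circle over $z'$ too. By connectedness, $C$ contains the slice.

Applying this to subpaths shows that $C$ contains the slice over $\zeta(s)$ for all $0<s<1$. The bounds in (3.2) are continuous in $\zeta$, so every point over $\zeta_0$ or $\zeta_1$ is a limit of points in these slices. Thus $C$ is a union of slices, and its projection to $T$ is convex and compact. □

### 3.3. *Chasing Sets*

**Proposition 3.4.** *If the weighted problem of $\mathscr G$ has a deterministic algorithm with ratio $c$ from every initial point, then the closed convex sets of $X$ can be chased deterministically with ratio $6c+5$ from every initial point.*

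*Proof.* Suppose first that every request is the preimage of a subtree $I$. The player never changes $y$, and keeps track of the ratios $r_j=a_j/(\varepsilon_jg_j(u))$.

On a request, move $\zeta$ to the nearest point of $I$. At most one ratio $r_j$ now violates (3.2). If one does, change it by the least amount $\Delta$ that restores (3.2), and pass the request $\varepsilon_j\Delta\,g_j$ to the given algorithm. Take its answer as the new $u$. Recompute $a$ from $u$ and the ratios.

Let an off-line solution $(\zeta^*,u^*,a^*,y^*)$ have cost $B$. Every move of $\zeta$ reduces $d_T(\zeta,\zeta^*)$ by its full length, since $\zeta^*\in I$ and $T$ is a tree. So $\zeta$ travels at most $B$ in all. This is the greedy argument of [13, footnote 1].

Next consider
$$\Psi=\sum_j\bigl|a_j^*-\varepsilon_jr_jg_j(u^*)\bigr|,$$
which starts at zero. By (3.1), off-line moves raise $\Psi$ by at most $2B$ in all.

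Suppose the player raises $r_j$. Then $\zeta$ has just moved outward on the arm $(j,+)$, so all of $I$ lies at least as far out on that arm. By (3.2), $a_j^*\ge\varepsilon_jr_jg_j(u^*)$ for the new $r_j$. The change therefore lowers $\Psi$ by exactly $\varepsilon_j\Delta\,g_j(u^*)$. The same holds, using the arm $(j,-)$, when the player lowers $r_j$.

Hence $u^*$ serves the forwarded requests with service cost at most $2B$ and movement at most $B$. The given algorithm thus pays at most $3cB$. By (3.1), a step of our player in which a request is forwarded has
$$\sigma\le\|u_{\rm new}-u_{\rm old}\|+\varepsilon_j\Delta\,g_j(u_{\rm new}),$$
and the right side is what the given algorithm pays for that step. In other steps $\sigma=0$. Since $\rho\le2d_T+\sigma$, our player pays at most $(3c+2)B$.

By Lemma 3.3, the only other requests are single points. On such a request, move to the point and restart. Both players begin each resulting segment at the same point, and end it together if it closes with a point request. Let $B$ be the off-line cost of the segment. By the triangle inequality, our closing move costs at most $(3c+2)B+B$. The segment therefore costs at most $(6c+5)B$. □

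### 3.4. *Chasing Functions*

Let $\mathscr H$ be a finite family of nonnegative rational combinations of truncations of members of $\mathscr G$. After clearing denominators, each $h\in\mathscr H$ is $1/k$ times a sum of at most $m$ terms $\min(g_j,\theta)$, with repetitions allowed. Here $j$ and $\theta$ may vary from term to term. Let $L$ be a common Lipschitz constant of the $g_j$ involved.

Say that $X$ is *adapted* to $\mathscr H$ if all the indices involved have the same $\varepsilon_j=\varepsilon$, where $\varepsilon mL\le1$ and $1/(k\varepsilon)$ is an integer. Arbitrarily small values of $\varepsilon$ meet these conditions.

**Proposition 3.5.** *Let $X$ be adapted to $\mathscr H$. A randomized algorithm with ratio $C$ for generalized convex sets in $X$ yields one with ratio $170C$ for $\mathscr H$, additive constants being allowed. If all the terms are untruncated functions $g_j$, the same holds for an algorithm for closed convex sets in $X$.*

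*Proof.* Let $w_j^\pm(x)$ be the distance in $T$ from $\zeta$ to the tip of the arm $(j,\pm)$. This function is 1-Lipschitz, and it is convex by Lemma 3.2.

A *round* for the term $\min(g_j,\theta)$ has two halves. The first consists of requests $\mu w_j^+$, with $0<\mu\le1$, whose weights $\mu$ add up to $\varepsilon\theta/\eta_j$. The second is the same with $w_j^-$. A *block* for $h$ consists of one round for each of its terms. We simulate the request $h$ by $1/(k\varepsilon)$ blocks. The simulated sequence does not depend on the algorithm's choices.

*Off-line cost.* Take any solution $u^*$ for the $\mathscr H$-requests. After one initial move, keep $\zeta$ at the center between rounds. By (3.1), following $u^*$ with the ratios in (3.2) held fixed costs exactly the movement of $u^*$.

During a round one may stay at the center and pay $2\varepsilon\theta$. Alternatively one may visit the two tips and return, paying no service cost and at most
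$$8\eta_j+2\varepsilon g_j(u^*)\le10\varepsilon g_j(u^*)$$
in movement. So a round costs at most $10\varepsilon\min(g_j(u^*),\theta)$. The optimum in $X$ is therefore at most ten times the optimum for $\mathscr H$, plus a constant.

*On-line cost.* Let $P$ be the algorithm's cost in a block, and let $u$ be its $M$-coordinate at the end of the block. Consider one round. If all answers in one of its halves are at least $\eta_j/4$ from the requested tip, the round costs at least $\varepsilon\theta/4$.

Otherwise the algorithm visits a point $x'$ with $t_j^+>3/4$ and then a point $x''$ with $t_j^->3/4$. Both $u'$ and $u''$ are within $P$ of $u$. By (3.2), the round then costs at least
$$a_j'-a_j''\ge\frac9{16}\varepsilon g_j(u')-\frac7{16}\varepsilon g_j(u'')\ge\frac\varepsilon8g_j(u)-\varepsilon LP .$$
In either case it costs at least $\frac\varepsilon8\min(g_j(u),\theta)-\varepsilon LP$. Summing over the rounds gives $P\ge k\varepsilon h(u)/8-P$, that is,
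$$k\varepsilon\,h(u)\le16P. \tag{3.3}$$

Now answer the request $h$ by simulating its blocks and moving to the end-of-block value of $u$ at which $h$ is smallest. By (3.3), the service cost is at most 16 times the cost of these blocks. The total movement is at most that of the simulated algorithm. We thus pay at most 17 times its cost, which proves the first assertion.

For the second, let a round consist of two set requests, namely the slices over the two tips. Both players must visit both tips, and the same estimates apply. □

## 4. Consequences and Remarks

### 4.1. *The Two Spaces*

*Proof of Theorem 1.1.* For each $W$, multiply the norm of $M_W$ and the functions in $\mathscr H_W$ by $2^{-W}/N$, where $N$ is the dimension of $M_W$. This changes no ratio in Section 2, and $M_W$ now has diameter $2^{-W}$.

Let $M=\prod_WM_W$ with the sum of these norms. It is a compact convex subset of a weighted $\ell_1$ space. Regard each $\mathscr G_W$ and $\mathscr H_W$ as a family on $M$ depending only on the $W$th factor, and enumerate $\mathscr G=\bigcup_W\mathscr G_W$. Each member is positive and $C^2$ near a finite-dimensional cube, so it is smooth.

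The families $\mathscr G_W$ are finite and disjoint. We can therefore choose the $\varepsilon_j$ so that $X$ is adapted to every $\mathscr H_W$. Let $S=X$. It is compact, and it is geodesic by Lemma 3.1.

Running the algorithm of Proposition 2.1 separately in each factor gives ratio 50 for the weighted problem of $\mathscr G$. By Proposition 3.4, the closed convex sets of $S$ can be chased with ratio 305.

Suppose that an algorithm for generalized convex sets in $S$ had ratio $C$. Proposition 3.5, followed by projection to $M_W$, would give ratio $170C$ for every $\mathscr H_W$. This contradicts Proposition 2.2 for large $W$. □

*Proof of Theorem 1.3.* In $\mathscr G_W$ replace each $g_q$, $q\ge1$, by the smooth function
$$\tilde g_q=\frac{\theta g_q}{\theta+g_q},$$
which lies between $\frac12\min(g_q,\theta)$ and $\min(g_q,\theta)$. In each $h_A$ replace $\min(g_q,\theta)$ by $\tilde g_q$. By Proposition 2.2, chasing the new family requires ratio at least $W/28$, and its terms are untruncated. Build $X$ as above. By the second part of Proposition 3.5, no randomized algorithm for its closed convex sets has finite ratio.

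Now take a family of pairwise intersecting closed convex sets. If one of them is a point, that point belongs to all. Otherwise, by Lemma 3.3, they are preimages of pairwise intersecting closed subtrees of the compact star $T$. Such subtrees have a common point, and the slice over it lies in every set. □

### 4.2. *Products and Epigraphs*

The epigraph reduction of [9] is valid in any metric space. What fails is that the extra dimension need not be harmless.

*Proof of Corollary 1.2.* As in Lemma 3.2, a point between two points of $S\times[0,1]$ lies between them in each factor, at the same fraction. So $S\times\{0\}$ is closed and convex, as is the epigraph of every generalized convex set $f\le1$. All the requests used in Proposition 3.5 satisfy this bound.

Simulate $f$ by requesting its epigraph and then $S\times\{0\}$. Answer $f$ with the $S$-coordinate chosen for the epigraph. Our movement and our service cost are each at most the simulated cost. The simulated optimum is at most twice the optimum for the functions. A finite ratio in $S\times[0,1]$ would thus give a finite ratio for these functions in $S$, which the proof of Theorem 1.1 excludes. Finally, the greedy algorithm chases intervals in $[0,1]$ with ratio 1. □

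### 4.3. *The Converse, and Nicer Spaces*

A separation in the other direction is easy. Take the unit sphere of an infinite-dimensional Hilbert space, with the angular metric. On a great circle, the maximizers of a continuous convex function form an open and closed set. So all generalized convex sets are constant, and they are trivially chaseable. On the other hand, central projection maps the unit ball of $\mathbf R^d$ into the sphere with distortion at most 2 and preserves convexity. The $\sqrt d$ lower bound of [13], scaled to fit in that ball, shows that convex sets are not chaseable. Hence neither kind of chaseability implies the other.

Our construction needs unbounded dimension in Section 2 and many geodesics between the same two points in Lemma 3.3. We do not know whether either can be avoided.

**Question 4.1.** Does chaseability of closed convex sets imply chaseability of generalized convex sets in doubling geodesic spaces? Does it in uniquely geodesic spaces?

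## References

1. A. Antoniadis, N. Barcelo, M. Nugent, K. Pruhs, K. Schewior, and M. Scquizzato. Chasing Convex Bodies and Functions. In *Proc. LATIN*, 2016.
2. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing Convex Bodies with Linear Competitive Ratio. In *Proc. ACM–SIAM Symp. on Discrete Algorithms*, 2020.
3. N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-Competitive Algorithm for Online Convex Optimization with Switching Costs. In *Proc. APPROX*, 2015.
4. Y. Bartal, M. Charikar, and P. Indyk. On Page Migration and Other Relaxed Task Systems. *Theoret. Comput. Sci.*, 268:43–66, 2001.
5. A. Blum and C. Burch. On-line Learning and the Metrical Task System Problem. *Machine Learning*, 39:35–58, 2000.
6. V. Boltyanski, H. Martini, and P. S. Soltan. *Excursions into Combinatorial Geometry*. Springer, 1997.
7. A. Borodin, N. Linial, and M. Saks. An Optimal On-Line Algorithm for Metrical Task System. *J. Assoc. Comput. Mach.*, 39:745–763, 1992.
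8. S. Bubeck, N. Buchbinder, C. Coester, and M. Sellke. Metrical Service Systems with Transformations. arXiv:2009.08266, 2020. (Like [13, Section 4.2] and our Section 3, this work simulates service costs by small forced movements.)
9. S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke. Competitively Chasing Convex Bodies. In *Proc. ACM Symp. on Theory of Computing*, 2019. arXiv:1811.00887.
10. S. Bubeck, Y. Rabani, and M. Sellke. Online Multiserver Convex Chasing and Optimization. arXiv:2004.07346, 2020.
11. N. Christianson. A Linear Lower Bound for Convex Body Chasing in Every Norm. arXiv:2610.32670, 2026.
12. C. Coester, Y. Huang, and M. Mitzenmacher. Competitive Online Clustering with Movement Cost. arXiv:2610.22824, 2026.
13. J. Friedman and N. Linial. On Convex Body Chasing. *Discrete Comput. Geom.*, 9:293–321, 1993.
14. M. Herbster and M. K. Warmuth. Tracking the Best Expert. *Machine Learning*, 32:151–178, 1998.
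15. H. Papazov. The Role of Dimension in the Online Chasing Problem. arXiv:2307.09350, 2023.
16. M. Sellke. Chasing Convex Bodies Optimally. In *Proc. ACM–SIAM Symp. on Discrete Algorithms*, 2020. arXiv:1905.11968.
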